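# Subgroup Averages after Selection in Partially Heterogeneous Linear Regression: A Sharp Tail Threshold for the Root-$n$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partially heterogeneous linear regression, subgroup least squares estimates the average of the individual coefficients over a preassigned subgroup. It is in general inconsistent when the subgroup is selected through the response. We determine how well the average over a selected subgroup can be estimated. The coefficients are bounded. The errors have unknown Lipschitz densities with tails at most $\exp(-|t|^b)$. The covariate of interest has an unknown, possibly rough, conditional density with two-sided bounds of the type $\exp(-\kappa|z|^a)$, the two values of $\kappa$ having ratio less than two. Here $a,b>1$, and the bounds on coefficients and errors are known. For the least favourable Borel selection rule, the minimax error for the subgroup total divided by $n$ has exact order
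$$n^{-1/2}(\log n/\log\log n)^{(1/b-1/a)_+}.$$
Thus every rule admits the root-$n$ rate if and only if $a\le b$. The upper bound extends uniformly to Vapnik–Chervonenkis classes of rules. In particular, it covers the clusters of any global minimizer of the pairwise fusion criterion, without sparsity or separation.

*Key words:* Regression, heterogeneity, subgroup average, selection, minimax rate, pairwise fusion.

## 1 Introduction

A retailer who divides customers into segments usually wants one number for each segment: how strongly its members respond, on average, to a price or a promotion. Lin, Lu and Lin (2017) studied this problem in the model
$$Y_i=X_i^T\beta+Z_i^T\theta_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where each unit has its own nonrandom coefficient $\theta_i$ and is observed once. For a preassigned index set $\mathscr A$, their subgroup least squares estimates $\bar\theta_{\mathscr A}=|\mathscr A|^{-1}\sum_{i\in\mathscr A}\theta_i$ with no sparsity assumption. They also cluster the scores $Z_i(Y_i-X_i^T\hat\beta)$ by pairwise fusion, and in a last step apply subgroup least squares to each cluster.

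The clusters are not preassigned, however. One noisy observation does not reveal a label, so a cluster is a mixture of units, chosen partly for their errors. In Example 1 below, least squares on such a subgroup has a limiting bias of $2/\pi$ error standard deviations, whatever the separation. We therefore ask: *can $\bar\theta_{\mathscr A}$ still be estimated at the root-$n$ rate when membership of $\mathscr A$ depends on the response?*

Sums of latent parameters over selected units are a classical subject of empirical Bayes theory. The "$u,v$" method of Robbins (1988), the information bounds of Zhang (2005) and the recent Poisson results of Favaro, Fortini and Jana (2026) rely on a specified law of the observation given its parameter. Selective tests after clustering (Gao, Bien and Witten, 2024; Chen and Gao, 2026) rely on Gaussian data.

The closest work uses a continuous covariate in place of a known error law. Hoderlein and Mammen (2007) identified the mean marginal effect given the response and the covariates as a derivative of a conditional quantile. Gaillac (2024) estimated this function nonparametrically in random coefficient models. Jin, Lin and Zhang (2022) and Zhang, Jin and Lin (2024) obtained root-$n$ estimators in a more general nonseparable model, for subgroups of the form $\{y_1<Y<y_2\}$. Their scores involve the derivative of the covariate density. The same argument for a general rule would also differentiate the rule in $z$, which already fails for $\{ZY>0\}$.

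We show that in (1.1) no regularity of the rule is needed, and that the rate is decided by a comparison of tails. Assume bounded coefficients, error tail exponent $b>1$ and covariate tail exponent $a>1$, in the sense of conditions C1–C3 below. The main findings are as follows.

- If $a\le b$, the subgroup total for every Borel rule has an exactly unbiased score, with variance bounded uniformly over rules. This includes Gaussian covariates with Gaussian errors. The score depends on the covariate law, but a convex program attains the root-$n$ rate without knowing that law.
- If $a>b$, the same program loses a factor $(\log n/\log\log n)^{1/b-1/a}$. For the worst rule no estimator does better, provided the constant defining the error class is not too small.
- A chained version of the estimator attains the rate uniformly over a Vapnik–Chervonenkis (VC) class. It therefore applies to fusion clusters found from the same data, for any tuning parameter.

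The argument starts from the known fact that a polynomial of degree $k$ in the response has a conditional mean of degree at most $k$ in the covariate (Beran and Hall, 1992; compare Johnstone and Silverman, 1990). The tails of the covariate are also known to govern estimation of the coefficient *density*, an ill-posed problem (Holzmann and Meister, 2019; Gaillac and Gautier, 2019). To our knowledge, the root-$n$ rate for unrestricted selection rules and the threshold $a=b$ are new.

Section 2 defines the estimators, Section 3 states their properties and the lower bound, and Section 4 gives two examples. All proofs are in the appendix.

## 2 Methodology

### 2.1 Parameter estimation

We treat one coordinate of $\theta_i$ at a time and move the other coordinates of $Z_i$ into $X_i$. It is then enough to study
$$Y_i=X_i^T\beta_i+Z_i\theta_i+\epsilon_i \tag{2.1}$$
with scalar $Z_i$. The vectors $W_i=(X_i,Z_i)$ are independent and identically distributed. For $w=(x,z)$ write $|w|=\|x\|_2+|z|$. We assume the following, for known constants $M$, $K$ and $b>1$.

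**C1.** The coefficients are nonrandom, with $\|\beta_i\|_2\le M$ and $|\theta_i|\le M$.

**C2.** The errors are independent of each other and of the covariates. Each $\epsilon_i$ has an absolutely continuous density $g_i$ with $g_i(t)+|g_i'(t)|\le Ke^{-|t|^b}$ almost everywhere.

The $g_i$ are unknown and may differ. A scale factor in the exponent can be removed by rescaling $Y$. Let $\Omega$ be the set of triples $\omega=(\beta,\theta,g)$ allowed for one unit, and let $E_\omega$ denote expectation for such a unit. The conditional density of the response satisfies
$$f_\omega(y|w):=g(y-x^T\beta-z\theta)\le \bar f(y|w):=K\exp\{-\tfrac12(|y|-M|w|)_+^b\}.$$

A *selection rule* is a Borel set $S$. It selects $\mathscr A_S=\{i:(Y_i,W_i)\in S\}$. For a bounded Borel function $u$, put
$$\Psi(u)=\frac1n\sum_{i=1}^n\theta_i\,u(Y_i,W_i),\qquad \Psi(S)=\Psi(1_S).$$
Then $\bar\theta_{\mathscr A_S}=n\Psi(S)/|\mathscr A_S|$. Since $|\mathscr A_S|$ is observed, we state rates for $\Psi$. They are also the rates for the average whenever the subgroup contains a fixed fraction of the sample.

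For functions $t_1,\dots,t_n$ on $\mathbb R$, define
$$\begin{aligned}\mathcal C(t)={}&\sup_{\omega\in\Omega}\Big[\frac1n\sum_{j=1}^n\int\{t_j(y)-\theta u(y,W_j)\}f_\omega(y|W_j)\,dy\Big]^2\\&+\frac4{n^2}\sum_{j=1}^n\int\{t_j(y)^2+M^2u(y,W_j)^2\}\bar f(y|W_j)\,dy.\end{aligned}\tag{2.2}$$
This criterion is continuous and strongly convex on $\bigoplus_jL^2(\bar f(\cdot|W_j))$, so it has a unique minimizer $\hat t$. Our estimator is
$$\hat\Psi(u)=\frac1n\sum_{j=1}^n\hat t_j(Y_j). \tag{2.3}$$

**Remark 2.1.** Criterion (2.2) trades worst-case bias against variance, as in minimax linear estimation (Donoho, 1994). Bounding its minimum by an oracle choice follows Hirshberg and Wager (2021). It uses neither an estimate of $\beta$ nor any information on the covariate law.

### 2.2 Classification

#### 2.2.1 Convex clustering

Return to (1.1), with $Z_i$ of dimension $d_Z$ and $X_i$ of dimension $d_X$. Put $U_i=Z_i(Y_i-X_i^T\hat\beta)$, where $\hat\beta$ is arbitrary. The fusion criterion is
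$$\frac12\sum_i\|U_i-\alpha_i\|_2^2+\sum_{i<j}\mathrm{pen}(\|\alpha_i-\alpha_j\|_1). \tag{2.4}$$
We require only that $\mathrm{pen}(0)=0$ and $\mathrm{pen}(t)>0$ for $t>0$. This covers the minimax concave penalty used by Lin, Lu and Lin, and the convex $\ell_1$ penalty.

Call $\tilde\alpha$ *stable* if (2.4) cannot be lowered by replacing one $\tilde\alpha_i$ with some other $\tilde\alpha_j$. Every global minimizer is stable. The clusters are the level sets of $i\mapsto\tilde\alpha_i$.

Let $\mathscr H_r$ be the class of intersections of at most $r-1$ open half-spaces, with rational coefficients, in the $D=d_Z(1+d_X)$ features $(zy,zx^T)$. Lemma 3.4 shows that, when there are $r$ clusters, each is selected by a member of $\mathscr H_r$. This member depends on the data, so we need an estimator that is accurate over a whole class of rules.

#### 2.2.2 Algorithm

Let $\mathscr S$ be a countable class of rules of VC dimension at most $V$, where $V$ is a positive integer. Put $J=\lceil\frac34\log_2(n/V)\rceil$. If $V\ge n$ or $44JV>n$, set $\check\Psi=0$. Otherwise proceed as follows.

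*Step 1.* Permute the units at random. Pair the covariates of the first $\lfloor n/2\rfloor$ units with independent standard Cauchy variables in place of their responses. Let $\hat\nu_0$ be the empirical law of this pilot sample.

*Step 2.* For $j=1,\dots,J$, choose a maximal $2^{-j}$-separated subset $\mathscr S_j\subset\mathscr S$ for the distance $\hat\nu_0(S\triangle S')$. Given $S\in\mathscr S$, let $S_j$ be a nearest member of $\mathscr S_j$. Put $S_0=\emptyset$ and $\mathscr S_0=\{\emptyset\}$.

*Step 3.* For each $j$, form $B_j=11jV$ consecutive blocks of size $m_j=\lfloor n/(2B_j)\rfloor$ from the remaining units. Compute (2.3) on each block with $u=1_{S_j}-1_{S_{j-1}}$, and take the median over blocks.

*Step 4.* Let $\check\Psi(S)$ be the sum of these $J$ medians.

**Remark 2.2.** The idea of chaining robust mean estimates is that of Bartl and Mendelson (2025). We use the algorithm to establish a rate and make no claim of computational efficiency.

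## 3 Theoretical properties

We work in model (2.1) and need one condition on the design.

**C3.** Given $X=x$, the variable $Z$ has a density $p(z|x)$ with
$$K^{-1}e^{-\kappa_1|z-z_0(x)|^a}\le p(z|x)\le Ke^{-\kappa_2|z-z_0(x)|^a},$$
where $a>1$, $0<\kappa_2\le\kappa_1<2\kappa_2$ and $|z_0(x)|\le K(1+\|x\|_2)$. Also $E\exp(\|X\|_2^a/K)\le K$.

For $K$ large enough, every nondegenerate normal design satisfies C3 with $a=2$. The density $p$ need not be continuous, and $X$ may be discrete. Write
$$\gamma=\Big(\frac1b-\frac1a\Big)_+,\qquad \ell_n=\frac{\log(n+16)}{\log\log(n+16)},\qquad \|t\|_*^2=E\Big[(1+|W|)^3\!\int t(y,W)^2\bar f(y|W)\,dy\Big].$$
Note that $E_\omega t(Y,W)^2\le\|t\|_*^2$. The letters $c$ and $C$ denote positive constants depending only on the constants in C1–C3 and the dimensions.

**Theorem 3.1.** *Under C1–C3 there are a measure $\nu$ of total mass at most $C$ and, for each $n$, a linear map $u\mapsto T_u$ on $L^2(\nu)$ such that*
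$$\|u\|_*\le C\|u\|_\nu,\qquad \|T_u\|_*\le C\ell_n^\gamma\|u\|_\nu,\qquad \sup_{\omega\in\Omega}|E_\omega T_u-\theta E_\omega u|\le Cn^{-1/2}\|u\|_\nu .$$
*If $a\le b$, then $T_u$ does not depend on $n$, and $E_\omega T_u=\theta E_\omega u$ for every $\omega\in\Omega$.*

**Remark 3.1.** Let $h$ be a polynomial of degree $k$. Then $E_\omega[h(Y)|W]$ is a polynomial of degree at most $k$ in $Z$, with derivative $\theta E_\omega[h'(Y)|W]$. Differentiating such a polynomial costs a factor $k^{1-1/a}$, while passing from $h'$ to $h$ gains a factor $k^{1-1/b}$. When $a\le b$, the gain pays for the cost at every degree. Otherwise the loss grows with $k$ until $k$ is of order $\ell_n$, and a truncation stops it from growing further.

**Theorem 3.2.** *Let $n\ge2$ and let $u$ be bounded and Borel. Under C1 and C2, for any covariate law,*
$$E\big[\{\hat\Psi(u)-\Psi(u)\}^2\,\big|\,\text{the unordered sample }W_1,\dots,W_n\big]\le\mathcal C(\hat t).$$
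*If C3 also holds, then $E\,\mathcal C(\hat t)\le C\ell_n^{2\gamma}\|u\|_\nu^2/n$. In particular,*
$$\sup_S E\{\hat\Psi(S)-\Psi(S)\}^2\le C\ell_n^{2\gamma}/n .$$

By Markov's inequality, $\hat\Psi(S)\pm\{\mathcal C(\hat t)/\alpha\}^{1/2}$ covers $\Psi(S)$ with probability at least $1-\alpha$. This holds in finite samples and does not need C3.

The next theorem shows that the rate cannot be improved. Define
$$\mathcal R_n(S,e)=\inf_{\tilde\Psi}\ \sup_{\omega_1,\dots,\omega_n\in\Omega}\Pr\{|\tilde\Psi-\Psi(S)|\ge e\},$$
where the infimum is over all estimators, which may use the covariate law.

**Theorem 3.3.** *Fix a covariate law satisfying C3, and let $K\ge K_0$, where $K_0$ depends only on $b$.*

*(i) For all large $n$ there is a rule $S_n$ with $\mathcal R_n(S_n,\,c\,\ell_n^\gamma n^{-1/2})\ge1/5$.*

*(ii) If $a>b$, there is a single rule $S$ such that $\limsup_n\mathcal R_n(S,An^{-1/2})\ge1/5$ for every $A>0$.*

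*Both statements remain true if all $\beta_i$ are zero and the errors have mean zero and a known common variance.*

**Remark 3.2.** Together, Theorems 3.2 and 3.3 show that every fixed rule admits the root-$n$ rate if and only if $a\le b$. When $a>b$, the rules $S_n$ oscillate and the proof uses error densities that differ between units. We do not claim that the logarithmic factor is needed for polyhedral rules, or for identically distributed errors.

We now turn to subgroups found from the data.

**Lemma 3.4.** *If $\tilde\alpha$ is stable and has $r$ clusters, then each cluster equals $\mathscr A_S$ for some $S\in\mathscr H_r$.*

**Theorem 3.5.** *Under C1–C3, let $\mathscr S$ be a countable class of VC dimension at most $V$. With probability at least $1-Ce^{-V}$,*
$$\sup_{S\in\mathscr S}|\check\Psi(S)-\Psi(S)|\le C\ell_n^\gamma\sqrt{V/n}.$$

Fix a positive integer $\zeta$. For a cluster $\mathscr A=\mathscr A_S$ with $S\in\mathscr H_r$, run the algorithm for each coordinate with $\mathscr S=\mathscr H_r$ and $V=V_r:=\lceil2(D+1)r\log_2(3r)\rceil+\zeta$. Set $\check\theta_{\mathscr A}=n\check\Psi(S)/|\mathscr A|$.

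**Corollary 3.6.** *In model (1.1), suppose that C1–C3 hold for each coordinate of $Z$, with the other coordinates moved into $X$. With probability at least $1-Ce^{-\zeta}$, simultaneously for every $\hat\beta$, every penalty, every stable $\tilde\alpha$ and each of its clusters $\mathscr A$,*
$$\|\check\theta_{\mathscr A}-\bar\theta_{\mathscr A}\|_2\le C\ell_n^\gamma\,\frac n{|\mathscr A|}\sqrt{\frac{r\log(2r)+\zeta}{n}},$$
*where $r$ is the number of clusters of $\tilde\alpha$.*

**Remark 3.3.** The $\theta_i$ may all be distinct, and the tuning parameter may be chosen after seeing the data. For a normal design and errors satisfying C2 with $b=2$, a bounded number of clusters gives the root-$n$ rate on every cluster that contains a fixed fraction of the sample.

## 4 Examples

Both examples are exact calculations. There is no $X$, and $Z\sim N(0,1)$.

*Example 1 (Least squares after selection).* Let $\epsilon_i\sim N(0,\sigma^2)$. Let half of the coefficients equal $\theta>0$ and half equal $-\theta$. The Bayes rule for the positive group is $S=\{zy>0\}$. The bivariate normal formulas give
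$$\Pr(S\,|\pm\theta)=\frac12\pm\frac1\pi\arctan\frac\theta\sigma,\qquad E|ZY|=\frac2\pi\Big(\sigma+\theta\arctan\frac\theta\sigma\Big).$$
By symmetry and the law of large numbers,
$$\bar\theta_{\mathscr A_S}\to\frac{2\theta}\pi\arctan\frac\theta\sigma,\qquad \frac{\sum_{\mathscr A_S}Z_iY_i}{\sum_{\mathscr A_S}Z_i^2}\to\frac{2\theta}\pi\arctan\frac\theta\sigma+\frac{2\sigma}\pi$$
in probability. For $\theta=\sigma=1$, the true average is $0.5$ and least squares reports about $1.14$. After rescaling $Y$, Theorem 3.2 applies with $a=b=2$ and gives the root-$n$ rate.

*Example 2 (An explicit score).* Let $b=2$, let $p$ be the standard normal density, and let $q$ be the $N(0,\rho^2)$ density with $1/2<\rho^2<1$. Let $H_k$ be the orthonormal Hermite polynomials. For $\tau$ large, expand
$$u(y,z)\,p(z)/q(z)=\sum_{k,j\ge0}c_{kj}H_k(y/\tau)H_j(z/\rho).$$
The construction in the proof of Theorem 3.1 gives the unbiased score
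$$T_u(y,z)=\frac{\tau\,q(z)}{\rho\,p(z)}\sum_{j\le k}c_{kj}\sqrt{\frac{j+1}{k+1}}\;H_{k+1}(y/\tau)H_{j+1}(z/\rho).$$
The square root never exceeds one, which is why $u$ needs no smoothness. Formally setting $u=1$ and $q=p$ returns the least squares score $zy$.

## References

Barnes, E. R., Hoffman, A. J. and Rothblum, U. G. (1992). Optimal partitions having disjoint convex and conic hulls. *Math. Programming*, **54**, 69–86.

Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. Preprint.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.*, **20**, 1970–1984.

Bizeul, P. and Klartag, B. (2025). Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, **36**, 929–965.

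Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, **9**, 323–375.

Chen, Y. T. and Gao, L. L. (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, **22**, 238–270.

Favaro, S., Fortini, S. and Jana, S. (2026). Poisson empirical Bayes estimation of sums of random variables via minimum-distance methods. arXiv:2610.07190.

Gaillac, C. (2024). Predicting unobserved individual-level causal effects. Working paper.

Gaillac, C. and Gautier, E. (2019). Adaptive estimation in the linear random coefficients model when regressors have limited variation. arXiv:1905.06584.

Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *J. Amer. Statist. Assoc.*, **119**, 332–342.

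Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, **69**, 217–232.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*, **49**, 3206–3227.

Hoderlein, S. and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica*, **75**, 1513–1518.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.*, **22**, 558–566.

Holzmann, H. and Meister, A. (2019). Rate-optimal nonparametric estimation for random coefficient regression models. arXiv:1902.05261.

Jin, Z., Lin, L. and Zhang, Z. (2022). Identification and auto-debiased machine learning for outcome conditioned average structural derivatives. arXiv:2211.07903.

Johnstone, I. M. and Silverman, B. W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.*, **18**, 251–280.

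Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113**, 221–253.

Lin, L., Lu, J. and Lin, C. (2017). Group-average and convex clustering for partially heterogeneous linear regression. arXiv preprint.

Lubinsky, D. S. (2007). A survey of weighted polynomial approximation with exponential weights. *Surveys in Approximation Theory*, **3**, 1–105.

Robbins, H. (1988). The $u,v$ method of estimation. In *Statistical Decision Theory and Related Topics IV*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Ann. Statist.*, **33**, 2022–2041.

Zhang, Z., Jin, Z. and Lin, L. (2024). Identification and inference of outcome conditioned partial effects of general interventions. arXiv:2407.16950.

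## 5 Appendix: Proofs

Let $\mu=e^{-Q}$ with $Q(t)=\kappa|t|^\alpha$, $\kappa>0$ and $\alpha>1$. Let $e_k(f)$ be the $L^2(\mu)$ distance from $f$ to the polynomials of degree at most $k$. Polynomials are dense in $L^2(\mu)$. We use two inequalities of Freud and of Levin and Lubinsky (see Lubinsky, 2007, Section 7 and (3.10)–(3.11)). For $k\ge1$,
$$\|P'\|_\mu\le Ck^{1-1/\alpha}\|P\|_\mu\quad\text{for polynomials } P \text{ of degree at most }k, \tag{5.1}$$
$$e_k(f)\le Ck^{1/\alpha-1}e_{k-1}(f')\quad\text{for locally absolutely continuous } f \text{ with } f'\in L^2(\mu). \tag{5.2}$$
Here $C$ depends only on $\alpha$ and $\kappa$. We need a square-summed form of (5.2), which follows by a standard interpolation argument. See Bizeul and Klartag (2025) for inequalities of this kind.

**Lemma 5.1.** *Let $h_k$ be the orthonormal polynomials of $\mu$, and let $\lambda_k=k^{1-1/\alpha}$. If $f$ is locally absolutely continuous and $f'\in L^2(\mu)$, then $f\in L^2(\mu)$ and*
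$$\sum_{k\ge1}\lambda_k^2\langle f,h_k\rangle_\mu^2\le C\|f'\|_\mu^2.$$

*Proof.* The Poincaré inequality for the log-concave weight $\mu$ gives $f\in L^2(\mu)$ and bounds the terms $k=1,2$.

Let $\mathcal L$ be the self-adjoint operator of the closed form $\|f'\|_\mu^2$. On its domain, $\mathcal LF=-F''+Q'F'$. For compactly supported $h\in H^1$, integration by parts gives
$$\|-h'+Q'h\|_\mu^2=\|h'\|_\mu^2+\int Q''h^2\mu\ge\|h'\|_\mu^2.$$
Take $h=\chi_jF'$, where the cutoffs $\chi_j$ increase to one and $|\chi_j'|\le1/j$. In the limit we obtain $\|F''\|_\mu\le\|\mathcal LF\|_\mu$. Two applications of (5.2) now give $e_k(F)\le C\lambda_k^{-2}\|\mathcal LF\|_\mu$ for $k\ge2$.

Let $\sigma_f$ be the spectral measure of $f$, so that $\int s\,d\sigma_f(s)=\|f'\|_\mu^2$. Splitting $f$ at the spectral value $\lambda_k^2$ yields
$$e_k(f)^2\le C\int\min(1,s^2/\lambda_k^4)\,d\sigma_f(s).$$
Therefore
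$$\sum_{k\ge3}\lambda_k^2\langle f,h_k\rangle_\mu^2\le C\sum_{j\ge1}\lambda_{2^j}^2e_{2^j}(f)^2\le C\int\sum_{j\ge1}\min(\lambda_{2^j}^2,\,s^2\lambda_{2^j}^{-2})\,d\sigma_f(s)\le C\int s\,d\sigma_f(s).\qquad\Box$$

### Proof of Theorem 3.1

*Weights.* Put $b_0=\min(a,b)$, so that $\gamma=1/b_0-1/a$. Fix $\kappa\in(\kappa_1,2\kappa_2)$ and put $\varepsilon=\min\{\kappa-\kappa_1,1/(2K)\}$. Let
$$q(z|x)=e^{-\kappa|z-z_0(x)|^a},\qquad \mu(y)=e^{-|y/\tau|^{b_0}}.$$
We have
$$|y|^{b_0}\le C\{1+(|y|-M|w|)_+^b+|w|^a\},\qquad |w|^a\le C\{1+|z-z_0(x)|^a+\|x\|_2^a\}.$$
So for a large enough constant $\tau$,
$$(1+|w|)^3\bar f(y|w)\le C\mu(y)\exp\{\varepsilon|z-z_0(x)|^a+\varepsilon\|x\|_2^a\}. \tag{5.3}$$

Let $\mathbb H$ be the $L^2$ space of the measure $\mu(y)\,q(z|x)\,e^{\varepsilon\|x\|_2^a}\,dy\,dz\,P_X(dx)$. Since $(q/p)e^{\varepsilon|z-z_0|^a}\le K$, inequality (5.3) implies
$$\|(q/p)v\|_*\le C\|v\|_{\mathbb H}. \tag{5.4}$$
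Define
$$d\nu=\mu(y)\,\{p(z|x)^2/q(z|x)\}\,e^{\varepsilon\|x\|_2^a}\,dy\,dz\,P_X(dx).$$
Its mass is at most $C$, because $\kappa<2\kappa_2$. With $v=up/q$ we have $\|v\|_{\mathbb H}=\|u\|_\nu$, so (5.4) gives the first inequality of the theorem.

*The score.* Let $h_k$ be the orthonormal polynomials of $\mu$, and put $\lambda_k=k^{1-1/b_0}$. Define $G(y,w)=\int_0^yv(s,w)\,ds$ and $G_k(w)=\langle G(\cdot,w),h_k\rangle_\mu$. By Lemma 5.1,
$$\sum_{k\ge1}\lambda_k^2G_k(w)^2\le C\|v(\cdot,w)\|_\mu^2. \tag{5.5}$$

For fixed $x$, let $\Pi_N$ be the orthogonal projection of $L^2(q(\cdot|x))$ onto the polynomials in $z$ of degree at most $N$. By (5.1), the operator $D_N=\partial_z\Pi_N$ and its adjoint $D_N^*$ have norm at most $CN^{1-1/a}$, uniformly in $x$. Let $L=L_0\ell_n$, where $L_0$ is a large constant. Set
$$N_k=\min\big\{k,\ \lceil(\lambda_kL^\gamma)^{a/(a-1)}\rceil\big\},\qquad T_u=\frac qp\sum_{k\ge1}h_k(y)\,(D_{N_k}^*G_k)(w).$$
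The summands are orthogonal in $\mathbb H$, and $N_k^{1-1/a}\le2\lambda_kL^\gamma$. Hence (5.4) and (5.5) give $\|T_u\|_*\le CL^\gamma\|u\|_\nu$.

*The bias.* Both $E_\omega T_u$ and $E_\omega u$ are continuous linear functionals of $v\in\mathbb H$. By density we may assume that $v$ is a polynomial in $y$. Then $v=\sum_{k\ge1}G_kh_k'$ is a finite sum.

The function
$$\phi_k(w)=\int h_k(x^T\beta+z\theta+t)\,g(t)\,dt$$
is a polynomial in $z$ of degree at most $k$, and $\partial_z^j\phi_k=\theta^j\int h_k^{(j)}f_\omega\,dy$. Writing $E_X$ for expectation over $X$, we obtain
$$E_\omega T_u=E_X\sum_k\langle G_k,\partial_z\Pi_{N_k}\phi_k\rangle_q,\qquad \theta E_\omega u=E_X\sum_k\langle G_k,\partial_z\phi_k\rangle_q. \tag{5.6}$$
If $a\le b$, then $N_k=k$ for all $k$, and the two expressions are equal.

Now let $a>b$. Only indices with $N_k<k$ contribute to the difference. For these indices $k>L$, and so $N_k\ge\max(L,\lambda_k)$. By Jensen's inequality, (5.3) and (5.1),
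$$\|\partial_z^j\phi_k\|_q\le Ce^{\varepsilon\|x\|_2^a/2}(C\lambda_k)^j .$$
Apply (5.1) once and then (5.2) a total of $j=\lfloor N_k/2\rfloor$ times. Since $N_k^{1-1/a}\ge\lambda_kL^\gamma$,
$$\|\partial_z(I-\Pi_{N_k})\phi_k\|_q\le Ck\,(CN_k^{1/a-1})^j\|\partial_z^j\phi_k\|_q\le Ck\,e^{\varepsilon\|x\|_2^a/2}(CL^{-\gamma})^{j}.$$
For $L_0$ large,
$$(CL^{-\gamma})^{2j}\le L^{-\gamma N_k/3}\le L^{-\gamma L/6}e^{-\lambda_k}\le n^{-1}e^{-\lambda_k},$$
because $\ell_n\log\ell_n\ge c\log n$. It follows that
$$\sum_k\|\partial_z(I-\Pi_{N_k})\phi_k\|_q^2\le Ce^{\varepsilon\|x\|_2^a}/n.$$
The Cauchy–Schwarz inequality and (5.5) now bound the difference in (5.6) by $Cn^{-1/2}\|v\|_{\mathbb H}$. $\Box$

### Proof of Theorem 3.2

Let $\pi$ be an independent uniform permutation, and give unit $i$ the covariate $W_{\pi(i)}$. This does not change the law of the data. By uniqueness of $\hat t$, the estimation error becomes $n^{-1}\sum_i\xi_{i\pi(i)}$, where
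$$\xi_{ij}=\hat t_j(Y_{ij})-\theta_iu(Y_{ij},W_j),\qquad Y_{ij}=X_j^T\beta_i+Z_j\theta_i+\epsilon_i .$$

Condition on $W_1,\dots,W_n$. The mean of the error is $n^{-2}\sum_{i,j}E\xi_{ij}$, whose square is at most the first term of (2.2). For any fixed array, $\mathrm{Var}\sum_ic_{i\pi(i)}\le(n-1)^{-1}\sum_{i,j}c_{ij}^2$ (Hoeffding, 1951). Apply this with $c_{ij}=E\xi_{ij}$ and add the variance due to the errors. This gives
$$\mathrm{Var}\Big(\frac1n\sum_i\xi_{i\pi(i)}\Big)\le\frac{\sum_{i,j}E\xi_{ij}^2}{n^2(n-1)}\le\frac2{n(n-1)}\sum_j\int\{\hat t_j^2+M^2u(\cdot,W_j)^2\}\bar f(\cdot|W_j)\,dy,$$
which is at most the second term of (2.2). The first claim follows.

For the second claim, evaluate (2.2) at $t_j=T_u(\cdot,W_j)$. By Theorem 3.1, the second term has expectation at most $C\ell_n^{2\gamma}\|u\|_\nu^2/n$. The first term is $\sup_\omega\{n^{-1}\sum_jF_\omega(W_j)\}^2$, where
$$F_\omega(w)=\int(T_u-\theta u)(y,w)f_\omega(y|w)\,dy .$$
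Theorem 3.1 also gives $|EF_\omega(W)|\le Cn^{-1/2}\|u\|_\nu$.

It remains to bound the fluctuation. Equip $\Omega$ with the metric
$$d(\omega,\tilde\omega)=\|\beta-\tilde\beta\|_2+|\theta-\tilde\theta|+\sup_te^{|t|^b/2}|g(t)-\tilde g(t)|.$$
By C2, $|F_\omega|\le CF$ and $|F_\omega-F_{\tilde\omega}|\le C\,d(\omega,\tilde\omega)F$, where
$$F(w)=(1+|w|)\int(|T_u|+|u|)\bar f(y|w)\,dy.$$
Since $\int\bar f\,dy\le C(1+|w|)$, we have $EF^2\le C(\|T_u\|_*^2+\|u\|_*^2)$.

The functions $e^{|t|^b/2}g(t)$ are uniformly Lipschitz and bounded by $Ke^{-|t|^b/2}$. Hence $(\Omega,d)$ has $\eta$-entropy at most $C\eta^{-1}\log(e/\eta)$ for $\eta\le1$, and the bracketing integral of $\{F_\omega\}$ is bounded. The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.7.11, 2.14.2 and 2.14.5) gives
$$E\sup_\omega\Big|\frac1n\sum_jF_\omega(W_j)-EF_\omega(W)\Big|^2\le\frac{C\,EF^2}n\le \frac{C\ell_n^{2\gamma}\|u\|_\nu^2}{n}.\qquad\Box$$

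### Proof of Theorem 3.3

Set all $\beta_i=0$. Let $g_0$ be the density proportional to $e^{-2|y|^b}$, and choose $K_0$ so that $g_0+|g_0'|\le\frac12K_0e^{-|y|^b}$.

Suppose first that $a\le b$. Take $S_n$ to be the whole space and all $g_i=g_0$, and compare $\theta_i\equiv0$ with $\theta_i\equiv c/\sqrt n$. The density $g_0$ has finite Fisher information, so for small $c$ the two laws are within total variation distance $1/2$. This proves (i) in this case.

Now let $a>b$. We use two priors with matched moments, in the manner of Lepski, Nemirovski and Spokoiny (1999). Let $k$ be the largest integer with $k^{24k}\le n$. For large $n$ we have $k\asymp\ell_n$ and $n\le k^{25k}$. Put $N=31k$ and $\eta=k^{-4}$.

*An oscillating polynomial in $z$.* By C3, $E\exp(c|Z|^a)\le C$, so $\|Z^j\|_{L^2}\le(Cj^{1/a})^j$. Let $\xi=c_1k^{1-1/a}$, with $c_1\le1$ so small that $\|(\xi Z)^j/j!\|_{L^2}\le2^{-j}$ for $j\ge k$. Let
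$$R(z)=\sum_{j=1}^kr_jz^j/j!$$
be the Taylor polynomial of $\sin(\xi z)$. Then $|r_j|\le k^k$. The Riemann–Lebesgue lemma gives $E\cos^2(\xi Z)\to1/2$. With the Taylor remainder bound, this shows that for large $n$,
$$ER(Z)^2\le C,\qquad E|R'(Z)|\ge\xi/4. \tag{5.7}$$

*An oscillating function of $y$.* Let $\mu_1=e^{-8|y|^b}$ and $s=C_1k^{1-1/b}$. Let $\Pi$ be the projection of $L^2(\mu_1)$ onto the polynomials of degree at most $k+2$. For such a polynomial $P$, integration by parts and (5.1) give
$$\Big|\int\sin(sy)P\mu_1\,dy\Big|\le s^{-1}\int|P'\mu_1+P\mu_1'|\,dy\le(C/C_1)\|P\|_{\mu_1}.$$
Hence $\|\Pi\sin(s\,\cdot)\|_{\mu_1}\le C/C_1$. For $C_1$ large, the function $A_0=\mu_1\cdot(I-\Pi)\sin(s\,\cdot)$ therefore satisfies
$$\int A_0^2/\mu_1\le C,\qquad\int A_0(y)\sin(sy)\,dy\ge c,$$
and its moments of orders $0,\dots,k+2$ vanish.

For $1\le j\le k$, put
$$A_j(y)=\int_{-\infty}^y\frac{(y-t)^{j-1}}{(j-1)!}A_0(t)\,dt=-\int_y^\infty\frac{(y-t)^{j-1}}{(j-1)!}A_0(t)\,dt .$$
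The kernel is at most $e^{|t-y|}$ in absolute value. Also $\mu_1(t)\le\mu_1(y)\mu_1(t-y)$ when $y$ lies between $0$ and $t$. The Cauchy–Schwarz inequality thus gives $|A_j(y)|\le Ce^{-4|y|^b}$, uniformly in $j$. The moments of $A_j$ of orders $0,1,2$ vanish.

Let $\tilde A_j$ be the convolution of $A_j$ with the law of a sum of $N$ independent uniform variables on $[-k^{-3},k^{-3}]$. For large $k$ this law is symmetric and supported in $[-1/k,1/k]$. The three moments still vanish, and $\tilde A_j'=\tilde A_{j-1}$. For $1\le j\le k$,
$$|\tilde A_j|+|\tilde A_j'|\le Ck^3e^{-3|y|^b},\qquad\|\tilde A_j^{(N)}\|_1\le Ck^{3N},\qquad\int\tilde A_0^2e^{3|y|^b}dy\le C. \tag{5.8}$$
Moreover, since $s/k\to0$,
$$\|\tilde A_1\|_1\ge\Big|\int\tilde A_1\cos(sy)\,dy\Big|=\frac1s\Big|\int\tilde A_0\sin(sy)\,dy\Big|\ge\frac cs. \tag{5.9}$$

*Matching moments.* Put $\vartheta_m=\eta m/N$ for $0\le m\le N$. Let $d_{jm}$ be $(-\eta)^{-j}$ times the coefficient of $t^j$ in the Lagrange polynomial $\prod_{i\ne m}(Nt-i)/(m-i)$, where $i$ ranges over $0,\dots,N$. Then
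$$\sum_md_{jm}(-\vartheta_m)^l=1\{l=j\}\quad(0\le l\le N),\qquad\sum_m|d_{jm}|\le\eta^{-j}\frac{(4N)^N}{N!}\le\eta^{-j}(4e)^N .$$
Thus $\sum_{j=1}^k\sum_m|r_jd_{jm}|\le k^{6k}\le n^{1/4}$ for large $k$.

Define $\Delta_m=\sum_{j=1}^kr_jd_{jm}\tilde A_j$. Taylor expansion to order $N-1$ about $y$ gives
$$\begin{aligned}\sum_m\Delta_m(y-z\vartheta_m)&=R(z)\tilde A_0(y)+\rho_0(y,z),\\ \sum_m\vartheta_m\Delta_m(y-z\vartheta_m)&=-R'(z)\tilde A_1(y)+\rho_1(y,z).\end{aligned}\tag{5.10}$$
By the integral form of the remainder and (5.8), for $i=0,1$,
$$E\int|\rho_i(y,Z)|\,dy\le Ck^{6k}\eta^Nk^{3N}E|Z|^N/N!\le Ck^{-25k}\le C/n .$$

*The two priors.* Let $\delta=c_2/\sqrt n$. Under both priors, each unit independently draws $m$ uniformly from $\{0,\dots,N\}$ and receives the coefficient $\vartheta_m$. Its error density is $g_0$ under prior 0, and $g_0+\delta(N+1)\Delta_m$ under prior 1.

The perturbation and its derivative are at most $Cn^{-1/4}k^4e^{-3|y|^b}$ in absolute value. So for large $n$ the perturbed functions are densities, and C1 and C2 hold. All of these densities have mean zero and the variance of $g_0$.

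By (5.10), the conditional densities of $Y$ given $W$ under the two priors satisfy
$$f_1-f_0=\delta(R\tilde A_0+\rho_0).$$
For $|z|\le k^4$ we have $f_0\ge ce^{-3|y|^b}$. The part of $R\tilde A_0$ on $|z|>k^4$ has $L^1$ norm at most $C\Pr(|Z|>k^4)^{1/2}\le C/n$. Whenever $f_1-f_0=\Delta+\rho$,
$$(\sqrt{f_1}-\sqrt{f_0})^2\le4\Delta^2/f_0+2|\rho|.$$
Take $\Delta=\delta R\tilde A_01\{|z|\le k^4\}$. By (5.7) and (5.8), the squared Hellinger distance for one unit is at most $C\delta^2+C\delta/n$. For small $c_2$, the two laws of the whole sample are therefore within total variation distance $1/2$.

*Separation of the targets.* For any rule $S$ and under either prior, $\Psi(S)$ has variance at most $\eta^2/n=o(1/n)$. By (5.10), its two means differ by
$$\sigma_n(S)=\delta\,E\int1_S(y,W)\{-R'(Z)\tilde A_1(y)+\rho_1(y,Z)\}\,dy .$$
Suppose that $\sqrt n|\sigma_n(S)|$ is bounded away from zero. An estimator with error less than $|\sigma_n(S)|/4$ then identifies the prior, except on an event of probability $o(1)$. The total variation bound gives
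$$\mathcal R_n(S,|\sigma_n(S)|/4)\ge1/4-o(1).$$

Take $S_n=\{R'(z)\tilde A_1(y)<0\}$. Since $\int\tilde A_1=0$, (5.7) and (5.9) give
$$\sigma_n(S_n)\ge\delta\big\{\tfrac12E|R'(Z)|\,\|\tilde A_1\|_1-C/n\big\}\ge c\,\delta\,\xi/s\ge c\,\ell_n^\gamma/\sqrt n .$$
This proves (i).

Finally, the signed measures $\sqrt n\,\sigma_n$ have unbounded total variation. Nikodym's boundedness theorem states that a setwise bounded family of finite signed measures on a $\sigma$-algebra is bounded in total variation. Hence some Borel set $S$ has $\limsup_n\sqrt n|\sigma_n(S)|=\infty$. This proves (ii). $\Box$

### Proof of Lemma 3.4

We use an exchange argument of a classical type (Barnes, Hoffman and Rothblum, 1992). Let $\tilde\alpha_i\ne\tilde\alpha_j$. Consider the change in (2.4) when $\tilde\alpha_i$ is replaced by $\tilde\alpha_j$, and the change when $\tilde\alpha_j$ is replaced by $\tilde\alpha_i$. Both are nonnegative. In their sum, the terms involving a third unit cancel, leaving
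$$(U_i-U_j)^T(\tilde\alpha_i-\tilde\alpha_j)\ge2\,\mathrm{pen}(\|\tilde\alpha_i-\tilde\alpha_j\|_1)>0 .$$
So any two clusters are strictly separated by a hyperplane in the scores, and hence in the features $(zy,zx^T)$. There are finitely many points, so the hyperplane can be taken rational. Intersecting the $r-1$ half-spaces that separate one cluster from the others proves the lemma. $\Box$

### Proof of Theorem 3.5

If the algorithm returns zero, then $V\ge cn$ and the claim follows from $|\Psi(S)|\le M$. Otherwise $m_j\ge2$ and $n\le4B_jm_j$ for all $j$. Put $\psi_i(u)=\theta_iE_{\omega_i}u$ and $\psi(u)=n^{-1}\sum_i\psi_i(u)$.

*One median.* Fix $u$ and $j$, and write $B=B_j$, $m=m_j$ and $\sigma=\ell_n^\gamma\|u\|_\nu$. Then $|\psi_i(u)|\le C\sigma$. For a block $I$, let $\psi_I$ be the average of $\psi_i(u)$ over $I$, and let $\hat\Psi_I$ be its estimate (2.3).

Given the permutation, the $\hat\Psi_I$ are independent. Theorem 3.2 and the bound $E_\omega u^2\le C\|u\|_\nu^2$ give $E(\hat\Psi_I-\psi_I)^2\le C\sigma^2/m$. By Chebyshev's inequality and a binomial tail bound, with probability at least $1-e^{-B}$, fewer than $B/4$ blocks have $|\hat\Psi_I-\psi_I|>C\sigma/\sqrt m$.

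Next, $\sum_I|\psi_I-\psi(u)|$ has mean at most $CB\sigma/\sqrt m$ over the permutation. It changes by at most $C\sigma/m$ under a transposition. Apply Azuma's inequality, revealing the permutation one entry at a time. With probability at least $1-e^{-B}$, the sum is at most
$$CB\sigma/\sqrt m+C\sigma\sqrt{nB}/m\le CB\sigma/\sqrt m.$$
In that case fewer than $B/4$ blocks have $|\psi_I-\psi(u)|>C\sigma/\sqrt m$. Therefore, with probability at least $1-2e^{-11jV}$,
$$|\mathrm{median}_I\,\hat\Psi_I-\psi(u)|\le C\ell_n^\gamma\|u\|_\nu\sqrt{jV/n}. \tag{5.11}$$

*All medians.* The pilot sample is independent of the pair consisting of the permutation and the remaining data. We may therefore condition on it and treat the nets as fixed. Haussler's (1995) packing bound gives
$$|\mathscr S_j|\le e(V+1)(2e\,2^j)^V\le e^{5jV}.$$
So with probability at least $1-Ce^{-V}$, (5.11) holds for all $j$ and all $u=1_{S'}-1_{S''}$ with $S'\in\mathscr S_j$ and $S''\in\mathscr S_{j-1}$.

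*Sizes of the links.* Let $\nu_0$ be the product of the standard Cauchy law and the law of $W$. We apply the relative VC inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) to symmetric differences. With probability at least $1-Ce^{-V}$, for all $S,S'\in\mathscr S$,
$$\nu_0(S\triangle S')\le2\hat\nu_0(S\triangle S')+C(V/n)\log(en/V)\le2\hat\nu_0(S\triangle S')+C2^{-J}.$$
Hence $\nu_0(S_j\triangle S_{j-1})\le C2^{-j}$ and $\nu_0(S\triangle S_J)\le C(V/n)^{3/4}$.

The density $d\nu/d\nu_0$ is a constant multiple of $(1+y^2)\mu(y)e^{\varepsilon\|x\|_2^a}p/q$. Since $\kappa<2\kappa_2$ and $\varepsilon\le1/(2K)$, it has a bounded moment of some order greater than one. Hölder's inequality gives $\|1_{S_j}-1_{S_{j-1}}\|_\nu\le C2^{-cj}$. Summing (5.11) over $j$,
$$|\check\Psi(S)-\psi(1_{S_J})|\le C\ell_n^\gamma\sqrt{V/n}\sum_{j\ge1}2^{-cj}\sqrt j\le C\ell_n^\gamma\sqrt{V/n}.$$

*The remaining terms.* The law of $(Y_i,W_i)$ has a $\nu_0$-density at most $C(1+|w|)^2$, which lies in $L^3(\nu_0)$. By Hölder's inequality,
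$$|\psi(1_S)-\psi(1_{S_J})|\le C\nu_0(S\triangle S_J)^{2/3}\le C\sqrt{V/n}.$$
Finally, $\sup_S|\Psi(S)-\psi(1_S)|\le C\sqrt{V/n}$ with probability at least $1-e^{-V}$. This follows from symmetrization, Dudley's entropy bound and the bounded differences inequality, none of which requires identically distributed units. $\Box$

### Proof of Corollary 3.6

The class $\mathscr H_r$ is countable and has VC dimension at most $2(D+1)r\log_2(3r)$ (Blumer et al., 1989). Apply Theorem 3.5 with $V=V_r$, for every $r\ge1$ and every coordinate. The failure probabilities sum to at most $Ce^{-\zeta}$. By Lemma 3.4, every cluster of a stable solution with $r$ clusters is selected by a member of $\mathscr H_r$. Multiplying the bound by $n/|\mathscr A|$ completes the proof. $\Box$
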